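# An Unconditional and Nearly Tight Barrier to Understanding Threshold Neural Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

Perturbation experiments are the principal means of learning which neurons are necessary or sufficient for a behavior. Ramaswamy posed six questions of this kind and argued, from NP-hardness, that they need exponentially many experiments unless P = NP. Here we bound the amount of experimentation directly, with no complexity hypothesis and no limit on computation. We consider noiseless networks of $n$ threshold neurons with integer weights, a known connectome and at most $d$ inputs per neuron. At every time step, the experimenter may override any neurons and record all membrane potentials to a resolution of $R$ weight units. With $\mu=\min(R,d)$, each question needs $\Omega(2^\mu/\sqrt\mu)$ time steps in the worst case. This reaches $\Omega(2^n/\sqrt n)$ for coarse recordings and unrestricted fan-in. Conversely, if $R$ is a prime power, $O(2^\mu d\log n)$ steps answer all six with high probability. In this model, then, the barrier is unconditional, and fan-in and resolution fix its exponent.

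---

Optical methods now allow chosen neurons to be driven or silenced while many others are recorded, and wiring diagrams are available for entire small nervous systems. As these tools improve, the number of perturbations that an animal's lifetime can accommodate becomes a limiting resource. Combinatorial explosion has long been recognized as a danger (1, 2).

Ramaswamy (3) made the concern precise. He formulated six questions about the neurons that cause a behavior, showed them to be NP-hard, and concluded that they require exponentially many experiments unless P = NP. He also estimated that, for most organisms, only sub-linearly many experiments in the number of neurons are feasible. Sharma and Srivastava (4) strengthened the hardness to PSPACE for four of the questions and for logarithmic-factor approximation of the smallest sufficient circuit. Adolfi, Vilas and Wareham (5) developed the classical and parameterized complexity of related queries for multilayer perceptrons. These results are conditional, and they concern the computation needed to reach an answer. They do not determine how much must be measured (Supplementary Text, Section 1).

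Measurement has been counted in other settings. Akutsu et al. showed that identifying an unrestricted Boolean gene network takes exponentially many experiments (6), and that logarithmically many random state transitions suffice at constant fan-in (7). Angluin et al. (8) studied learning a circuit by overriding its wires while observing only its output. He et al. (9) express the cost of certifying a given claim about a stochastic mechanism through its information distance from the mechanisms that falsify the claim.

Here we determine the worst-case experimental cost of the six questions, up to a polynomial factor when the resolution is a prime power. The circuits consist of noiseless threshold neurons (10) with integer weights. The connectome and conduction delays are known, while weights and thresholds are not. At each time step, the experimenter sees every neuron's potential, measured from its threshold and rounded down to a multiple of $R$. She then decides which neurons fire. We count the total number of time steps, so a lower bound of $Q$ steps means at least $Q/T$ experiments of duration $T$. An apparatus that records only spikes is weaker than ours for every $R$, and all the lower bounds apply to it.

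The following notions are from (3). They refer to a fixed binary readout of behavior, which the intact circuit satisfies.

**Definition 1 (Degenerate circuit).** *A set of neurons is a degenerate circuit if the behavior survives the silencing of every neuron outside it. It is minimal if it contains no other degenerate circuit, and minimum if no degenerate circuit has fewer neurons.*

**Definition 2 (Vital set).** *A set of neurons is vital if it meets every degenerate circuit. It is minimal if it contains no other vital set.*

For a given size $j$, the six problems are:

1. Find a degenerate circuit of size $j$, or report that there is none.
2. Find a minimal degenerate circuit of size $j$, or report that there is none.
3. Find a minimum degenerate circuit.
4. List the vital sets of size one.
5. Count the minimal vital sets of size $j$.
6. Find a minimal vital set of size $j$, or report that there is none.

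All lower bounds below concern the expected number of steps of adaptive, randomized algorithms that are correct with probability at least $2/3$ on each circuit. Throughout, $d$ bounds the fan-in and $\mu=\min(R,d)$.

**Theorem 1.** *Let $R\ge2$ and $6\le d<n$. For a suitable readout and size $j$, each of the six problems requires $\Omega(2^\mu/\sqrt\mu)$ steps on circuits with $n$ neurons and fan-in at most $d$. This holds for feedforward circuits with a single inhibitory neuron. It holds even if every parameter is disclosed except the input weights of one neuron, and those are disclosed to within one unit.*

Taking $d=n-1$ and $R\ge d$ gives $\Omega(2^n/\sqrt n)$ steps. Since $2^n$ silencing experiments settle all six problems, exhaustive search is then close to optimal. The next theorem shows that the exponent $\mu$ is also correct for finer recordings and sparser circuits.

**Theorem 2.** *Let $n\ge3$ and $1\le d<n$. Suppose that $R$ is $1$ or a prime power, or that $R\ge d$. Then a non-adaptive random schedule of $O(2^\mu d\log n)$ steps determines the circuit's response to every perturbation, with probability at least $1-2/n^2$. In particular, it determines the answers to all six problems. For other $R$, the same holds with $\mu$ replaced by $\min(2R-1,d)$.*

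No bound on the weights is needed. Ramaswamy also asked whether approximate answers might be cheap. For Problem 3 and coarse recordings, brute force is again close to optimal.

**Theorem 3.** *Let $R\ge n-5$, with fan-in unrestricted. Let $2\le\alpha\le n/5$ and $K=\lfloor n/\alpha\rfloor$. Finding a degenerate circuit at most $\alpha$ times the minimum size requires $\frac13\binom{n-5}{K-4}$ steps in the worst case, and $\sum_{i\le K}\binom ni$ silencing experiments suffice. These two numbers are within a factor $O(n^4)$ of each other.*

Under these assumptions, polynomially many steps cannot achieve any ratio $\alpha=o(n)$. Finally, for the three problems about sufficiency, the barrier does not depend on specially designed wiring.

**Theorem 4.** *Take any connectome with unit delays in which the motor neuron is at distance $\ell$ from the sensory neuron. Let the behavior be a motor spike at time $\ell$. Suppose that some neuron on a shortest sensory-to-motor path receives input from at least $2m$ neurons that are one step closer to the sensory neuron, where $2\le m\le R$. Then each of Problems 1–3, for a suitable $j$, requires $\binom m{\lfloor m/2\rfloor}/(3m\ell)$ steps on this connectome, even if all weights are positive.*

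The lower bounds alter one neuron's response to a single input pattern. This device is standard in the theory of learning threshold functions from queries (11–13). What we add is that the alteration can be concealed from voltage recordings of every neuron, while changing the answers to all six problems. For Theorem 2, the case $R\ge d$ is the random-sampling argument of (7). The new step is that, for prime-power $R$, two neurons whose recordings differ on some input must differ on at least a $2^{-R}$ fraction of inputs, whatever their fan-in.

The dependence on resolution is steep. Take $n=10^{11}$ and $d=10^4$. At $R=4$, the schedule of Theorem 2 uses fewer than $7\times10^6$ steps, which is less than a day at 10 ms per step. At $R=128$, five bits coarser, the worst case exceeds $10^{36}$ steps. These figures describe an idealized model, and the lower bounds are worst-case in the weights. Within that model, the sub-linear regime identified in (3) can be either attainable or far out of reach, depending on the apparatus.

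---

# Supplementary Text

## Preface

Section 1 separates two senses in which a question about a circuit can be hard. Section 2 defines the model and proves Theorems 1, 3 and 4. Section 3 proves Theorem 2. The proofs are self-contained.

## 1 Hardness of computing versus hardness of measuring

A reduction produces a completely specified circuit. It can show that an answer is hard to compute from that specification. This constrains the number of experiments only if the computation between experiments is also constrained. Moreover, P ≠ NP excludes polynomial time, but it is not known to exclude all sub-exponential time.

The distinction matters. The PSPACE-hard circuits of (4) have degree at most six, so by Theorem 2, $O(\log n)$ steps collect all the data needed to answer the six questions about them. In the other direction, the circuits of Section 2.4 are easy to analyze once their weights are known, and yet they need exponentially many steps. Our results concern this second kind of hardness. Theorem 2 makes no claim about running time.

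## 2 Definitions, constructions and proofs

### 2.1 Problem instance

**Definition 3 (Neural circuit).** *A neural circuit is a directed graph on a set $V$ of $n$ neurons, without loops or parallel edges, with a sensory neuron $s$ and a motor neuron $o$. Each synapse $(u,v)$ has a delay $\tau_{uv}\in\{1,2\}$ and an integer weight $w_{uv}$. Each neuron $v$ has an integer threshold $\theta_v$. Let $x_v(t)\in\{0,1\}$ indicate whether $v$ fires at time $t$, with $x_v(t)=0$ for $t<0$. The potential of $v$ is*

$$U_v(t)=\sum_u w_{uv}\,x_u(t-\tau_{uv})-\theta_v .$$

*In an unperturbed trial, only $s$ fires at time $0$, and at each $t\ge1$ a neuron fires exactly when its potential is non-negative. Silencing $v$ sets $x_v(t)=0$ for all $t$. The readout is a known binary function of the spike trains.*

### 2.2 Counting experiments

**Definition 4 (Experiment at resolution $R$).** *Let $R$ be a positive integer. The experimenter chooses $x(0)\in\{0,1\}^V$. At each time $t=1,\dots,T$, she is shown the reading $\lfloor U_v(t)/R\rfloor$ of every neuron, and then chooses $x(t)\in\{0,1\}^V$ freely. The experiment costs $T$ steps.*

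A reading is non-negative exactly when the neuron would fire by itself. The experimenter can therefore let any neurons follow their own dynamics while she stimulates or silences the others, in closed loop. She can also simulate the injection of any current that is a multiple of $R$. An algorithm knows the graph, the delays, the readout and $R$, and it may compute without limit.

### 2.3 Hiding one input pattern

Let $\mathcal N_0$ be a circuit, $h$ one of its neurons, and $Y$ a set of $m$ inputs of $h$. Suppose that $1\le k<m\le R$, that all weights onto $h$ are multiples of $R$, and that $\theta_h\equiv k\pmod R$. At any step we then have

$$U_h=R\lambda-k,$$

where the integer $\lambda$ depends only on the spikes arriving at $h$. Let $X\subseteq Y$ be the set of members of $Y$ whose spikes arrive at $h$ at that step.

For $B\subset Y$ with $|B|=k$, obtain $\mathcal N_B$ from $\mathcal N_0$ by adding $1$ to the weights from $B$ onto $h$ and subtracting $1$ from the weights from $Y\setminus B$ onto $h$.

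**Lemma 1.** *In $\mathcal N_0$, the reading of $h$ is $\lambda-1$. In $\mathcal N_B$, it is $\lambda-1$ if $X\ne B$ and $\lambda$ if $X=B$. Thus $h$ reaches threshold in $\mathcal N_0$ exactly when $\lambda\ge1$. In $\mathcal N_B$ it does so in one further case, namely $\lambda=0$ and $X=B$.*

*Proof.* The first claim holds because $1\le k\le R$. In $\mathcal N_B$ the potential is

$$R\lambda-k+|X\cap B|-|X\setminus B|=R\lambda-|X\triangle B|.$$

The last term is zero if $X=B$. Otherwise it lies between $1$ and $m\le R$. ∎

**Lemma 2.** *Let $\mathcal F$ be a family of $k$-subsets of $Y$. Suppose that, for each $B\in\mathcal F$, no answer to a given problem is correct for both $\mathcal N_0$ and $\mathcal N_B$. Then any algorithm that succeeds with probability at least $2/3$ on each of these circuits uses at least $|\mathcal F|/3$ steps in expectation on $\mathcal N_0$.*

*Proof.* Fix the algorithm's random bits and run it on $\mathcal N_0$. Let $\mathcal H$ be the collection of sets $X$ that occur at some step. The number of steps is at least $|\mathcal H|$.

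Suppose $B\notin\mathcal H$. Then the run on $\mathcal N_B$ with the same bits is identical, by induction on the steps. Indeed, identical histories give identical readings at all neurons other than $h$, and also at $h$ by Lemma 1. So at most one of the two runs ends in a correct answer.

Averaging over the random bits gives $\frac23+\frac23\le1+\Pr[B\in\mathcal H]$. Summing over $B\in\mathcal F$ gives $\mathbb E|\mathcal H|\ge|\mathcal F|/3$. ∎

The cost is incurred on the single circuit $\mathcal N_0$. Even an experimenter who has guessed this circuit correctly must pay it to confirm her guess.

### 2.4 One circuit for all six problems

Let $1\le k<m\le R$ and $n\ge m+5$, and put $L=n-m-4\ge1$. The circuit $\mathcal N_0$ has a set $Y$ of $m$ interneurons and is specified as follows.

| Neuron | Inputs, with (weight, delay) | Threshold |
|---|---|---|
| $s$ | none | $1$ |
| each $y\in Y$ | $s$ $(1,1)$ | $1$ |
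| $g$ | each $y$ $(1,1)$ | $m$ |
| $a_1$ | each $y$ $(1,1)$ | $m$ |
| $a_i$, $2\le i\le L$ | $a_{i-1}$ $(1,1)$ | $1$ |
| $h$ | each $y$ $(R,2)$; $g$ $(-mR,1)$ | $Rk+k$ |
| $o$ | each $y$ $(1,2)$; $g$ $(-m,1)$; $h$ $(k+1,1)$; $a_L$ $(k+1,2)$ | $k+1$ |

The task is to withhold a response and then make it. The readout is $1$ exactly when $o$ is silent up to time $3$ and fires at least once during times $4,\dots,n$.

The hypotheses of Section 2.3 hold, so $\mathcal N_B$ is defined for every $k$-subset $B$ of $Y$. All these circuits are feedforward, have fan-in at most $m+3$, and have $g$ as their only inhibitory neuron. Put

$$D=V\setminus\{h\},\qquad D_B=B\cup\{s,h,o\}.$$

**Lemma 3.** *The intact circuits $\mathcal N_0$ and $\mathcal N_B$ produce the behavior. The only minimal degenerate circuit of $\mathcal N_0$ is $D$. The minimal degenerate circuits of $\mathcal N_B$ are $D$ and $D_B$.*

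*Proof.* Silence all neurons outside a set $N$. If $s$ or $o$ is missing from $N$, then $o$ never fires, so assume both are present.

The neurons of $X=N\cap Y$ fire at time $1$ only. The neuron $g$ fires, at time $2$, exactly when $g\in N$ and $X=Y$. Let $\gamma\in\{0,1\}$ indicate this event. The neuron $h$ receives input only at time $3$, when $\lambda=|X|-k-m\gamma$. The first input to $o$ also arrives at time $3$, and it equals $|X|-m\gamma$. After time $3$, the neuron $o$ fires exactly when a spike arrives from $h$, at time $4$, or from $a_L$, at time $L+3\le n$.

There are three cases.

- *$\gamma=1$.* Then $o$ is silent at time $3$, and $h$ is silent because $\lambda=-k$. The readout is $1$ exactly when $a_1,\dots,a_L$ all belong to $N$, that is, when $N\supseteq D$.
- *$\gamma=0$ and $|X|>k$.* Then $o$ fires at time $3$, and the readout is $0$.
- *$\gamma=0$ and $|X|\le k$.* Then $o$ is silent at time $3$. Since $X\neq Y$, no $a_i$ fires. The readout is therefore $1$ exactly when $h$ fires. Here $\lambda\le0$, so by Lemma 1 this never happens in $\mathcal N_0$. In $\mathcal N_B$ it happens exactly when $h\in N$ and $X=B$.

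Hence the degenerate circuits of $\mathcal N_0$ are $D$ and $V$. Those of $\mathcal N_B$ are $D$, $V$, and the supersets of $D_B$ that meet $Y$ in exactly $B$. Neither of $D$ and $D_B$ contains the other, which proves the lemma. ∎

### 2.5 Problems 1–3: Degenerate circuits

We have $|D_B|=k+3$ and $|D|=n-1>k+3$. Take $j=k+3$. For Problems 1 and 2, the correct answer is "none" in $\mathcal N_0$ and $D_B$ in $\mathcal N_B$. For Problem 3, it is $D$ in $\mathcal N_0$ and $D_B$ in $\mathcal N_B$.

### 2.6 Problems 4–6: Vital sets

A set is vital exactly when it meets every minimal degenerate circuit. In $\mathcal N_0$, the minimal vital sets are therefore the singletons from $D$. In $\mathcal N_B$, they are:

- the singletons from $D\cap D_B=B\cup\{s,o\}$;
- the pairs $\{h,z\}$ with $z\in D\setminus D_B$.

For Problem 4, the correct lists have $n-1$ and $k+2$ members respectively. For Problem 5 with $j=2$, the correct counts are $0$ and $n-k-3>0$. For Problem 6 with $j=2$, the correct answer is "none" in $\mathcal N_0$, while a pair exists in $\mathcal N_B$.

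*Proof of Theorem 1.* For each of the six problems, no answer is correct for both $\mathcal N_0$ and $\mathcal N_B$. By Lemma 2, each problem requires $\frac13\binom mk$ steps.

Take $m=\min(R,d-4)$ and $k=\lfloor m/2\rfloor$. Then $2\le m\le R$ and $n\ge m+5$, and the fan-in is at most $d$. Since $\mu-4\le m\le\mu$, the bound is $\Omega(2^\mu/\sqrt\mu)$. The circuits differ only in the weights from $Y$ onto $h$, each of which is $R-1$, $R$ or $R+1$. ∎

### 2.7 Approximate answers

*Proof of Theorem 3.* Use the circuits of Section 2.4 with $m=n-5$ and $k=K-4$. Since $5\le K\le n/2$, we have $1\le k<m$. An acceptable answer for $\mathcal N_B$ has size at most

$$\alpha(k+3)=\alpha(K-1)\le n-2.$$

Every degenerate circuit of $\mathcal N_0$ has size at least $n-1$. Lemma 2 gives the lower bound.

For the upper bound, test every set of at most $K$ neurons, and return a smallest one that is degenerate. If there is none, the minimum size exceeds $n/\alpha$, so $V$ is an acceptable answer.

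Finally, $\sum_{i\le K}\binom ni\le(K+1)\binom nK$, and

$$\binom nK\Big/\binom{n-5}{K-4}\le\frac{n^5}{K(K-1)(K-2)(K-3)(n-K)}.$$

As $n-K\ge n/2$, the two bounds differ by a factor $O(n^4)$. ∎

### 2.8 On arbitrary connectomes

*Proof of Theorem 4.* Call the given neuron $h$, and let its distance from $s$ be $i+1$. Choose $2m$ of its inputs at distance $i$.

**Paths.** Fix a breadth-first search tree rooted at $s$, and let $S$ be the union of the tree paths to the chosen inputs. These inputs are the leaves of $S$. List them in depth-first order. Let $M$ consist of those in odd positions and $Y$ of those in even positions.

Let $S_M$ be the union of the paths from $s$ to $M$. For $y\in Y$, let $P_y$ be the set of neurons on the path from $s$ to $y$ that are not in $S_M$. The sets $P_y$ are pairwise disjoint. To see this, note that a neuron on the paths to two members of $Y$ lies on the path to every leaf listed between them, and one such leaf is in $M$.

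Put $c_y=|P_y|$, so that $1\le c_y\le\ell$, and write $c(X)=\sum_{y\in X}c_y$. Then $c(Y)<n$. Let $k=\lfloor m/2\rfloor$. On the $k$-subsets of $Y$, the function $c$ takes at most $m\ell$ values. So some value $c^*$ is shared by a family $\mathcal F$ of at least $\binom mk/(m\ell)$ such subsets. Let $\Pi$ be the set of neurons on a shortest path from $h$ to $o$, including both ends.

**Weights.** Define $\mathcal N_0$ as follows.

- Every neuron other than $h$ has threshold $n$.
- Every neuron of $(S\cup\Pi)\setminus\{s,h\}$ receives weight $n$ from its predecessor in $S$ or $\Pi$.
- All remaining synapses onto neurons other than $h$ have weight $1$.
- The neuron $h$ receives weight $Rc_y$ from each $y\in Y$, weight $Rn$ from each member of $M$, and weight $R$ from every other input. Its threshold is $R(nm+c^*)+k$.

The hypotheses of Section 2.3 hold. Since $R\ge2$, all weights are positive in $\mathcal N_0$ and in every $\mathcal N_B$.

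**Degenerate circuits.** The synapses of weight $1$ onto any neuron sum to less than $n$. Hence neurons outside $S\cup\Pi$ never fire, and $s$ fires only at time $0$. Every other unsilenced neuron, apart from $h$, repeats the spikes of its predecessor.

Silence all neurons outside a set $N$. Then $o$ fires at time $\ell$ exactly when $\Pi\subseteq N$ and $h$ fires at time $i+1$. All thresholds are positive, so no neuron fires earlier than its distance from $s$. The spikes that reach $h$ at time $i+1$ therefore come only from leaves of $S$. If they come from $M'\subseteq M$ and $X\subseteq Y$, then

$$\lambda=n(|M'|-m)+c(X)-c^*.$$

This is negative unless $M'=M$, which happens exactly when $S_M\subseteq N$. In that case $X=\{y:P_y\subseteq N\}$.

By Lemma 1, $N$ is degenerate in $\mathcal N_0$ exactly when $N\supseteq S_M\cup\Pi$ and $c(X)>c^*$. In $\mathcal N_B$, for $B\in\mathcal F$, the case $X=B$ is also allowed. The intact circuits produce the behavior, because $c(Y)>c^*$.

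Put $j=|S_M|+|\Pi|+c^*$. Every degenerate circuit of $\mathcal N_0$ has more than $j$ neurons. In $\mathcal N_B$, the set $S_M\cup\Pi\cup\bigcup_{y\in B}P_y$ is a degenerate circuit of size $j$, and none is smaller. So for each of Problems 1–3, no answer is correct for both circuits. Lemma 2 completes the proof. ∎

## 3 Reading functions and an algorithm that matches the exponent

Call $f:\{0,1\}^b\to\mathbb Z$ a *reading function* if

$$f(x)=\left\lfloor\frac{a+w\cdot x}{R}\right\rfloor$$

for some $a\in\mathbb Z$ and $w\in\mathbb Z^b$. Fixing or complementing coordinates turns a reading function into another one. The reading of a neuron $v$ is such a function $f_v$ of its arriving spikes. Since $v$ reaches threshold exactly when $f_v\ge0$, these functions determine the response to every perturbation.

Put $r=R$ if $R$ is $1$ or a prime power, and $r=2R-1$ otherwise. We identify subsets of coordinates with their indicator vectors, and write $e_i$ for the unit vectors.

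**Lemma 4.** *Two reading functions on $\{0,1\}^{r+1}$ cannot differ at exactly one point.*

*Proof.* Suppose that $f$ and $f'$ do, with parameters $(a,w)$ and $(a',w')$. After complementing coordinates and exchanging the functions if necessary, the point is $0$ and $f'(0)>f(0)$.

*Case 1: $R$ is a power of a prime $p$, including $R=p^0$.* We use a special case of Lucas's congruence (14). Write a non-negative integer as $y=qR+y_0$ with $0\le y_0<R$. Then

$$(1+z)^y\equiv(1+z^R)^q(1+z)^{y_0}\pmod p.$$

Comparing coefficients of $z^R$ gives $\binom yR\equiv\lfloor y/R\rfloor\pmod p$.

Adding multiples of $pR$ to $a$ and to the $w_i$ does not change $f$ modulo $p$. Choose non-negative parameters $\tilde a,\tilde w$ in this way. Then

$$f(x)\equiv\binom{\tilde a+\tilde w\cdot x}{R}\pmod p.$$

The right side is a rational polynomial of degree at most $R$ in $R+1$ variables. Each of its monomials omits some variable, so its alternating sum over the cube is zero. Thus $\sum_x(-1)^{|x|}f(x)\equiv0\pmod p$, and the same holds for $f'$. Subtracting shows that $p$ divides $f'(0)-f(0)$. Hence $f'(0)-f(0)\ge2$.

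Now return to the original parameters, and let $\delta(x)=(a'+w'\cdot x)-(a+w\cdot x)$. The preceding inequality gives $\delta(0)\ge R+1$. At every $x\ne0$ the two functions agree, so $|\delta(x)|\le R-1$. Therefore $\delta(e_i)-\delta(0)\le-2$ for all $i$. Since $\delta$ is affine,

$$\delta(1,\dots,1)=\delta(e_1)+\sum_{i=2}^{R+1}\bigl(\delta(e_i)-\delta(0)\bigr)\le(R-1)-2R=-R-1.$$

This is a contradiction.

*Case 2: any other $R$.* There are now $2R$ coordinates. Among any $R$ integers, some non-empty subfamily has sum divisible by $R$, by the pigeonhole principle applied to prefix sums. So there is a non-empty set $I$ among the first $R$ coordinates with $w\cdot I=qR$. Likewise, there is a non-empty set $J$ among the last $R$ coordinates with $w'\cdot J=q'R$. Using agreement at $J$ and at $I$,

$$f(I\cup J)=f(J)+q=f'(J)+q=f'(0)+q'+q,$$

$$f'(I\cup J)=f'(I)+q'=f(I)+q'=f(0)+q+q'.$$

The functions thus differ at $I\cup J\ne0$, a contradiction. ∎

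The next lemma follows the usual induction for the minimum distance of Reed–Muller codes (15). A subcube is obtained by fixing some of the coordinates.

**Lemma 5.** *Let $\rho\ge0$ be an integer and let $A\subseteq\{0,1\}^b$ be non-empty. If no subcube of dimension $\rho+1$ meets $A$ in exactly one point, then $|A|\ge2^{b-\rho}$.*

*Proof.* We use induction on $b$, for all $\rho$ at once. The claim is immediate if $b\le\rho$. If $\rho=0$, then $A$ is closed under flipping a coordinate, so it is the whole cube.

Otherwise, split $A$ by its last coordinate into two subsets of $\{0,1\}^{b-1}$. If both are non-empty, each satisfies the hypothesis with $\rho$, so $|A|\ge2\cdot2^{b-1-\rho}$. If one is empty, the other satisfies the hypothesis with $\rho-1$, since a subcube that violated it could be extended along the last coordinate. Then $|A|\ge2^{(b-1)-(\rho-1)}$. ∎

**Proposition 1.** *Two distinct reading functions on at most $d$ variables differ on at least a $2^{-\min(r,d)}$ fraction of inputs.*

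*Proof.* They differ at one point at least, which is a fraction at least $2^{-d}$. By Lemma 4, applied to their restrictions to subcubes, the set where they differ satisfies the hypothesis of Lemma 5 with $\rho=r$. This gives the fraction $2^{-r}$. ∎

For prime-power $R\le d$ the bound is exact. Lemma 1 with $m=R$ gives two reading functions of $R$ variables that differ at a single point.

*Proof of Theorem 2.* Put $\nu=\min(r,d)$. The schedule has two stages.

1. Take one step with no spikes, which reveals every $f_v(0)$. Then, for $Q_1=\lceil4ed\ln n\rceil$ steps, make each neuron fire independently with probability $1/d$.
2. For $Q_2=\lceil2^\nu(d+4)\ln n\rceil$ steps, make each neuron fire independently with probability $1/2$.

Each random run begins with one extra step, whose readings are discarded, to allow for delays of length two. For a fixed neuron $v$, the input vectors at the counted steps are then independent and have independent coordinates, because they involve distinct variables $x_u(t-\tau_{uv})$. At the end, the algorithm chooses for each neuron any reading function that agrees with the data.

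*Stage 1.* At each step, a given neuron receives a given unit vector with probability at least $\frac1d(1-\frac1d)^{d-1}\ge\frac1{ed}$. So all the values $f_v(e_i)$ are observed, except with probability at most $nd\cdot n^{-4}\le n^{-2}$.

The value $f_v(0)$ confines $a$ to $R$ consecutive integers, and $f_v(e_i)$ confines $a+w_i$ to $R$ consecutive integers. At most $R^{d+1}$ candidates therefore remain for $f_v$, however large the weights are.

*Stage 2, if $R<d$.* Each neuron has at most $R^{d+1}\le n^{d+1}$ candidates. By Proposition 1, a candidate function other than $f_v$ survives with probability at most

$$(1-2^{-\nu})^{Q_2}\le n^{-(d+4)}.$$

The probability that a wrong candidate survives at any neuron is at most $n\cdot n^{d+1}\cdot n^{-(d+4)}=n^{-2}$.

*Stage 2, if $R\ge d$.* Here $\nu=d$. A given neuron misses a given input pattern with probability at most $(1-2^{-d})^{Q_2}\le n^{-(d+4)}$. Every neuron therefore receives every pattern, except with probability at most $n2^dn^{-(d+4)}\le n^{-2}$.

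In both cases, all the functions $f_v$ are recovered with probability at least $1-2/n^2$, using $O(2^\nu d\log n)$ steps. If $R$ is $1$ or a prime power, or if $R\ge d$, then $\nu=\mu$. Otherwise $\nu=\min(2R-1,d)$. ∎

The schedule can be divided into experiments of any duration $T\ge2$, at the cost of one discarded step per experiment. Under the hypotheses of Theorem 1, and for prime-power $R$, the worst-case number of such experiments for each of the six problems thus lies between

$$\Omega\!\left(\frac{2^\mu}{T\sqrt\mu}\right)\qquad\text{and}\qquad O\!\left(1+\frac{2^\mu d\log n}{T}\right).$$

## 4 Conclusion

For noiseless threshold circuits, the exponential experimental barrier proposed in (3) holds without any hypothesis about computation. It applies to all six questions and survives control and recording of every neuron. Its exponent is the smaller of the fan-in and the resolution when the resolution is a prime power, and within a factor of two of that quantity otherwise.

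The results have limits. A factor $O(d\sqrt\mu\log n)$ separates the two bounds for prime-power $R$, and Theorem 4 covers only the first three problems. The upper bound assumes that each neuron can be controlled at each step while its potential is read. The lower bounds assume deterministic neurons and deterministic rounding, and they do not cover independent noise, which an experimenter might average over repeated trials. Finding the corresponding bounds for noisy neurons, and for weights drawn from realistic distributions, is the natural next step.
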